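# Critical Memory for Online Recovery of Two Communities in Autoregressive Multilayer Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In an autoregressive multilayer stochastic block model, community information can lie in the relation between consecutive snapshots, so an online learner may need to remember the last one. We ask how many bits per edge this takes. We treat two communities, edge density near one half, and known contrasts so weak that many snapshots must be combined.

When the baseline persistence of the edges tends to zero, we determine the optimal misclassification exponent and the exact recovery threshold for every fixed budget of $\alpha>0$ bits per edge. Under stationarity, the unconstrained exponent is multiplied by $4\mu(1-\mu)$ if $\mu<1/2$ and is unchanged otherwise, where $\mu$ solves an explicit rate–distortion problem. If single snapshots are uninformative and the layers are equally informative, the full exponent is attainable exactly when $\alpha\ge0.3991\ldots$. This budget remains sufficient for any persistence bounded away from one and for contrasts that vary over layers and time. Under non-stationarity, the optimal exponent also depends on the order in which the signal arrives.

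## 1 Introduction

A dynamic multilayer network records several kinds of relations among the same nodes over time. In the first-order autoregressive multilayer stochastic block model (AR(1)-MSBM) of Wang, Xu and Yu (2026), communities determine the probabilities with which edges form and dissolve. Communities can then be identifiable even when every snapshot, viewed alone, is a uniformly random graph. Scenario II of their stationary simulations is of this kind.

Using such a signal takes memory. Their stationary algorithm keeps the last snapshot and three counters per edge, which is of order $\log T$ bits per edge over $T$ steps. Their non-stationary algorithm keeps logarithmically many copies of the counters. We study how far storage can be reduced, and what accuracy is possible at each level of storage.

One might expect any lossy description of the last snapshot to cost accuracy. For the misclassification exponent, we show that there is instead a phase transition. The learner can discard half of the information about a typical node, provided that it stores exactly the edges of the few nodes that start to behave atypically. In the stationary model with weak persistence, it cannot discard more.

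### 1.1 Related literature

Three lines of work are relevant.

**Dynamic networks and recovery thresholds.** Autoregressive block models are due to Jiang, Li and Yao (2023). For static block models, see Abbe, Bandeira and Hall (2016) for the exact recovery threshold and Zhang and Zhou (2016) for the optimal exponent. Avrachenkov, Dreveton and Leskelä (2020) extend such results to general interactions, including Markov chains, and give online algorithms. They impose no memory limit, and our benchmark $J$ is the weak-contrast form of their Rényi exponent. The recovery guarantees of Wang, Xu and Yu (2026) assume well-conditioned connectivity tensors, which excludes weak contrasts.

**Streaming and adaptive sampling.** Yun, Lelarge and Proutiere (2014) cluster a static graph with limited memory. Yun and Proutiere (2019) and Basu et al. (2026) show that directing queries to uncertain nodes improves recovery. Lalitha and Javidi (2016) show that rarely taking extra samples improves testing exponents. Our algorithm uses the same principle. Here, however, a forgotten snapshot cannot be queried again and the horizon is fixed, and these two facts determine the exponent.

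**Inference from compressed data.** Two-party testing and estimation under a rate constraint go back to Ahlswede and Csiszár (1986) and Zhang and Berger (1988). Hadar et al. (2019) bound the communication needed to estimate a correlation, with a sharp constant at correlation zero. Our device of revealing a random set of coordinates adapts their reduction from nonzero to zero correlation. Berg, Ordentlich and Shayevitz (2024) survey inference with limited memory. Wu, Wang and Deng (2026) track the information gained and lost by a memory state in mean estimation. We need such an account for dependent snapshots and $n$ simultaneous tests, and with high probability.

### 1.2 List of contributions

All results concern the two-community model of Definition 1, with known parameters satisfying Assumption 1.

Firstly, we prove a lower bound for all online learners with $\alpha$ bits per edge, with no restriction on computation. It includes a strong converse for exact recovery.

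Secondly, we construct a learner that matches this bound when the persistence tends to zero. To our knowledge, the resulting exponent and the critical budget $0.3991\ldots$ are new.

Thirdly, we obtain a dichotomy for stationary models with equally informative layers, at every limiting persistence below one. An arbitrarily small budget per edge gives the full exponent if and only if the formation and dissolution contrasts do not have the same strict sign.

Lastly, we allow arbitrary time-dependent contrasts. Under weak persistence and a small budget, reversing their order can reduce the exponent by a factor close to four, although the unconstrained exponent is unchanged.

### 1.3 Notation and organization

An edge is a triple $e=(i,j,l)$ with an unordered pair of distinct nodes $i,j\in[n]$ and a layer $l\in[L]$. There are $N=\binom n2L$ edges, and $e\ni i$ means that $i$ is an endpoint of $e$. Limits are as $n\to\infty$, and $C,c>0$ are constants that may change between lines. With $h_2$ the binary entropy in bits, let
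$$\phi(w)=1-h_2\Big(\frac{1+\sqrt w}{2}\Big)=\frac1{\log 2}\sum_{k\ge1}\frac{w^k}{2k(2k-1)},\qquad w\in[0,1].$$
This function is convex and increases from $0$ to $1$.

Section 2 treats stationarity. Section 3 gives the algorithm and the general bounds, and Section 4 discusses what remains open. Proofs are in the appendices.

## 2 Memory-limited community recovery under stationarity

We code present and absent edges by $+1$ and $-1$.

**Definition 1 (Two-community AR(1)-MSBM).** Let $z\in\{\pm1\}^n$. Given $z$, the processes $\{X_e^t\}_{t=0}^T\subset\{\pm1\}$ are independent Markov chains with
$$\mathbb E\{X_e^t\mid X^{t-1}\}=\rho X_e^{t-1}+z_iz_j\,g_e^t,\qquad g_e^t=u_l^t+v_l^tX_e^{t-1},\tag{1}$$
where $|v_l^t|\le\rho$ and $X^0$ is uniform. We call the model stationary if $(u_l^t,v_l^t)$ does not depend on $t$. In that case $X^0$ may instead follow the invariant law.

The formation and dissolution probabilities of Wang, Xu and Yu (2026) are thus
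$$\Theta_e^t=\frac{1-\rho+z_iz_j(u_l^t-v_l^t)}2,\qquad \Delta_e^t=\frac{1-\rho-z_iz_j(u_l^t+v_l^t)}2.\tag{2}$$
We call $\rho$ the persistence. The contrast $u$ changes edge densities, while $v$ changes turnover. If $u=0$, every snapshot is uniform.

**Definition 2 (Online learner).** A learner with $\alpha$ bits per edge has states $S_t=f_t(S_{t-1},X^t)$, each taking at most $2^{\alpha N}$ values, with $S_{-1}$ fixed. Its output $\hat z\in\{\pm1\}^n$ is a function of $(S_{T-1},X^T)$. All these maps may depend on $(\rho,u,v)$ and on a random seed.

The loss is $\mathcal L(\hat z,z)=n^{-1}\min_{\pm}|\{i:\hat z_i\ne\pm z_i\}|$. Let $\mathrm{Err}(\alpha)$ be its smallest expectation over such learners when $z$ is uniform. Our upper bounds hold for every $z$, so the results also describe the minimax risk.

Define
$$\gamma=\frac{2}{1-\rho^2},\qquad \kappa_t=\gamma n\sum_{l=1}^L\{(u_l^t)^2+(v_l^t)^2\},\qquad J=\frac14\sum_{t=1}^T\kappa_t .$$
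To first order, $\kappa_t$ is the Kullback–Leibler information about one label in transition $t$. With unlimited memory, the optimal risk is $e^{-(1+o(1))J}$.

**Assumption 1.** The parameters may depend on $n$, and

(i) $\limsup\rho<1$ and $\max_t\kappa_t\to0$;

(ii) $c\log n\le J=o(n)$ and $LT\le n^C$.

Part (i) says that one transition reveals little about a given node. Part (ii) includes the exact recovery regime $J\asymp\log n$.

The information that a budget $\alpha$ can retain turns out to be
$$\kappa_t(\alpha)=\gamma n\max_{w\in\mathcal W_\alpha}\sum_{l}\{(u_l^t)^2+w_l(v_l^t)^2\},\qquad \mathcal W_\alpha=\Big\{w\in[0,1]^L:\frac1L\sum_l\phi(w_l)\le\alpha\Big\}.\tag{3}$$
Here $\phi(w)$ is the number of bits per edge needed to explain a fraction $w$ of the variance of a uniform snapshot.

**Theorem 1.** Consider a stationary model satisfying Assumption 1, and fix $\alpha>0$. Let $\mu=\kappa_1(\alpha)/\kappa_1$ and
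$$\psi(\mu)=\begin{cases}4\mu(1-\mu),&\mu\le1/2,\\ 1,&\mu\ge1/2.\end{cases}$$

1. We have $\mathrm{Err}(\alpha)\le\exp\{-\psi(\mu)J+o(J)\}$. If $\liminf\psi(\mu)J/\log n>1$, some learner recovers $\pm z$ with probability tending to one.
2. If $\rho\to0$, then $\mathrm{Err}(\alpha)=\exp\{-\psi(\mu)J+o(J)\}$. If in addition $\limsup\psi(\mu)J/\log n<1$, every learner recovers $\pm z$ with probability tending to zero.

Let the critical memory $\alpha_*$ be the infimum of all $\alpha>0$ for which $\mathrm{Err}(\alpha)=e^{-(1+o(1))J}$.

**Corollary 2.** In the setting of Theorem 1, suppose that $|u_l|=u$ and $|v_l|=v$ for all $l$. Suppose also that $\beta=u^2/(u^2+v^2)$ is fixed and $\rho\to\rho_0\in[0,1)$.

1. If $\beta\ge1/2$, then $\alpha_*=0$.
2. If $\beta<1/2$, then $0<\alpha_*\le\phi\big(\frac{1-2\beta}{2-2\beta}\big)$, with equality when $\rho_0=0$.

For $\beta=\rho_0=0$ this gives
$$\alpha_*=\phi(1/2)=1-h_2\{\sin^2(\pi/8)\}=0.3991\ldots.$$
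In the same case, $\phi(1/4)=0.1887\ldots$ bits per edge give exactly three quarters of the exponent.

By (2), the within-minus-between contrasts of $\Theta$ and $\Delta$ have product $v^2-u^2$. Hence the full exponent requires memory proportional to the number of edges precisely when one type of edge both forms and dissolves faster than the other.

## 3 Memory-limited community recovery under non-stationarity

We now allow the contrasts to depend on time, with no smoothness or segmentation condition. For $a,b\ge0$, let
$$F(a,b)=\max_{0\le\lambda\le1}\{\lambda a+\lambda(1-\lambda)b\}=\begin{cases}(a+b)^2/(4b),&a<b,\\ a,&a\ge b,\end{cases}$$
and define
$$\mathcal E(\alpha)=\min_{0\le\tau\le T}F\Big(\sum_{t\le\tau}\kappa_t(\alpha),\ \sum_{t>\tau}\kappa_t\Big).\tag{4}$$
Informally, a node looks typical of one community until time $\tau$, so it receives only the average share of memory. Afterwards it can be watched in full. The minimum selects the most damaging $\tau$.

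### 3.1 An online learning algorithm

The procedure refines a pilot estimate by nodewise scores, as in Gao et al. (2017). Fix a small $\eta=1/M<\alpha/4$. Choose checkpoints $0=t_0<\dots<t_M=T$ such that each epoch $(t_{r-1},t_r]$ has $\sum\kappa_t=4\eta J+o(1)$. Put $a_r=\sum_{t\le t_r}\kappa_t(\alpha)$ and $b_r=\sum_{t>t_r}\kappa_t$.

**Compressing a snapshot.** Split the nodes into groups of a constant size $k=k(\eta)$, leaving fewer than $k$ over. A tile is the $k\times k$ array of edges between two distinct groups in one layer. Let $w^t$ attain (3) for the budget $\alpha-4\eta$, and round $\sqrt{w_l^t}$ down to a multiple $\sigma_l^t$ of $\eta$. The compressed snapshot $\widehat X^{t-1}$ replaces each tile $x$ in layer $l$ by $\sigma\,\mathsf q_\sigma(x)$, where $\sigma=\sigma_l^t$ and $\mathsf q_\sigma$ is the quantizer of Lemma 6. Edges outside tiles are kept exactly.

**Algorithm 1.**

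**Stage I: Pilot labels (epochs 1 and 2).** Let $H$ be the first $h=\lfloor n/(\log n)^{3/4}\rfloor$ nodes, and store the edges touching $H$ exactly. For a given epoch, write
$$\Xi_{ij}=\gamma\sum_{t}\sum_l g^t_{ijl}\,(X^t_{ijl}-\rho X^{t-1}_{ijl}).$$
In epoch 1, accumulate the matrix $(\Xi_{ij})_{i,j\in H}$ with zero diagonal, and let $\tilde z_H$ be the signs of its top eigenvector. In epoch 2, accumulate $\sum_{j\in H}\tilde z_j\Xi_{ij}$ for each $i\notin H$, and let $\tilde z_i$ be its sign.

**Stage II: Score updates (epochs 3 to $M$).** Set $R_i^{t_2}=0$ and flag the leftover nodes. Between times $t-1$ and $t$, store $\widehat X^{t-1}$ and the exact edges of all flagged nodes. Update
$$R_i^t=R_i^{t-1}+\gamma\sum_{e=(i,j,l)\ni i}\tilde z_j\,\hat g^t_{i,e}\,(X_e^t-\rho X_e^{t-1}),\tag{5}$$
where $\hat g^t_{i,e}=g_e^t$ if $i$ is flagged, and $\hat g^t_{i,e}=u_l^t+v_l^t\widehat X_e^{t-1}$ otherwise. The part of (5) that does not involve $X^t$ is computed at time $t-1$, while $X^{t-1}$ is in view.

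**Stage III: Flagging and output.** At each checkpoint $t_r$ with $3\le r<M$, permanently flag every node with $\tilde z_iR_i^{t_r}<a_r-C_1\eta J$. Here $C_1$ is a large constant independent of $\eta$. If more than $\eta n$ nodes are flagged, stop and output arbitrary labels. Otherwise output $\hat z_i=\operatorname{sign}(R_i^T)$.

For fixed $\eta$ and given levels $\sigma^t_l$, Stage II takes $O(N)$ arithmetic operations per snapshot.

### 3.2 Theoretical guarantees of Algorithm 1

**Theorem 3.** Suppose that Assumption 1 holds, fix $\alpha>0$, and let $\eta\to0$ sufficiently slowly. For large $n$, Algorithm 1 uses at most $\alpha N$ bits, and
$$\max_z\mathbb E_z\mathcal L(\hat z,z)\le\exp\{-\mathcal E(\alpha)+o(J)\}.$$
If $\liminf\mathcal E(\alpha)/\log n>1$, it recovers $\pm z$ with probability tending to one.

If $\alpha\ge\phi(1/2)$, then $\kappa_t(\alpha)\ge\kappa_t/2$, and taking $\lambda=1/2$ shows that $\mathcal E(\alpha)=J$. Thus $0.3992$ bits per edge give the full exponent throughout Assumption 1.

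#### 3.2.1 Lower bounds for all online learners

For $p\in(\limsup\rho,1)$, let $\bar{\mathcal E}_p(\alpha)$ be given by (4) with $\kappa_t(\alpha)$ replaced by
$$\bar\kappa_t(\alpha)=2n\max_{w\in\mathcal W_\alpha}\sum_l\Big\{\frac{(u_l^t)^2}{1-\rho^2/p^2}+\frac{w_l(v_l^t)^2}{(1-p)^2}\Big\}.$$

**Theorem 4.** Suppose that Assumption 1 holds, and fix $\alpha>0$ and $p\in(\limsup\rho,1)$. Then
$$\mathrm{Err}(\alpha)\ge\exp\{-\bar{\mathcal E}_p(\alpha)-o(J)\}.$$
If $\limsup\bar{\mathcal E}_p(\alpha)/\log n<1$, every learner recovers $\pm z$ with probability tending to zero.

If $\rho\to0$, both statements hold with $\mathcal E(\alpha)$ in place of $\bar{\mathcal E}_p(\alpha)$. For unlimited memory, both hold with $J$ in its place.

So $\mathcal E(\alpha)$ is the optimal exponent when $\rho\to0$.

To see the effect of time ordering, take identical layers. Let the first quarter of $\sum_t\kappa_t$ come from $u$ alone and the rest from $v$ alone. Up to $o(1)$, the arguments of $F$ satisfy $a+b=4J$ in the first period and $a\ge J$ afterwards. Hence $\mathcal E(\alpha)=J+o(1)$ for every $\alpha>0$.

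Now reverse the two periods. We always have $a+b\ge J$, while at the change point $(a,b)=(3J\phi^{-1}(\alpha),J)$. The exponent therefore approaches $J/4$ as $\alpha\downarrow0$. An early density signal tells the learner which nodes to watch, whereas a late one cannot.

## 4 Discussion

For two communities with weak contrasts and weak persistence, we have determined the tradeoff between memory per edge and the misclassification exponent. Three questions remain open.

Firstly, for fixed $\rho>0$ our bounds need not match at intermediate budgets, so we do not know $\alpha_*$ exactly. The next snapshot is then side information about the last one, which suggests the coding method of Wyner and Ziv (1976). The bounds of Hadar et al. (2019) have a similar gap at nonzero correlation.

Secondly, Algorithm 1 is given the model parameters. The lower bound covers learners that do not know them, but we have not shown that such learners can attain it.

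Lastly, we have not treated other edge densities or more than two communities.

# Appendices

Assumption 1 holds throughout. Constants may depend on $\alpha$, $p$ and that assumption, but depend on $\eta$ only if subscripted by it. For fixed $\eta$, all $o(\cdot)$ terms are uniform in $z$, the learner and all indices.

## A Additional results

**Lemma 5.**

(a) For $x\in[0,1]$ we have $\kappa_t(x\alpha)\ge x\kappa_t(\alpha)$ and $\bar\kappa_t(x\alpha)\ge x\bar\kappa_t(\alpha)$. Moreover, $\kappa_t(\alpha)\asymp\bar\kappa_t(\alpha)\asymp\kappa_t$ and $\mathcal E(\alpha)\asymp\bar{\mathcal E}_p(\alpha)\asymp J$.

(b) We have $\mathbb E_zX_e^t=o(1)$.

(c) Fix $t'<t''$ and condition on the history up to $t'$. The variables
$$V_{ij}=\gamma\sum_{t'<t\le t''}\sum_l(g_{ijl}^t)^2$$
are independent over pairs and bounded by $8J/n$. Their means are $n^{-1}\sum_{t'<t\le t''}\kappa_t+o(J/n)$. This remains true if the factors $z_iz_j$ in (1) are replaced by bounded constants after time $t'$.

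*Proof.* Convexity gives $\phi(xw)\le x\phi(w)$, which proves the first claim of (a). The others follow from $\kappa_t(1)=\kappa_t$, the bound $F(a,b)\ge(a+b)/4$ and the choice $\tau=0$.

Since $\max|g_e^t|=o(1)$, iterating (1) gives $\mathbb E\{X_e^t\mid X^{t'}\}=\rho^{t-t'}X_e^{t'}+o(1)$. This proves (b), because $\mathbb E_zX^0_e=o(1)$.

For (c), expand $g^2=u^2+v^2+2uvX$. The cross terms contribute at most $n^{-1}\sum_{t>t'}\kappa_t\{\rho^{t-1-t'}+o(1)\}=o(J/n)$ to the mean. Also $g^2\le2(u^2+v^2)$. ∎

The next lemma is the covering argument of rate–distortion theory, with control of each row and column. We write $\circ$ for the entrywise product.

**Lemma 6.** For each $\eta=1/M$ there is an integer $k$ with the following property. For every $\sigma\in\{0,\eta,\dots,1\}$ there is a map $\mathsf q_\sigma$ from $\{\pm1\}^{k\times k}$ to itself such that

- $\mathsf q_\sigma(-x)=-\mathsf q_\sigma(x)$;
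- every row and column average of $\mathsf q_\sigma(x)\circ x$ is within $\eta$ of $\sigma$, for all $x$;
- the value $\mathsf q_\sigma(x)$ can be encoded in $k^2\{\phi(\sigma^2)+\eta\}$ bits.

*Proof.* Let $\mathcal T$ be the set of arrays whose row and column averages are all within $\eta$ of $\sigma$. An array of independent signs with mean $\sigma$ lies in $\mathcal T$ with probability tending to one as $k\to\infty$. The law of large numbers for its log-probability gives $|\mathcal T|\ge2^{k^2\{1-\phi(\sigma^2)-\eta/2\}}$ for large $k$.

Draw $\lceil k^22^{k^2}/|\mathcal T|\rceil$ independent uniform arrays $y$. The probability that some $x$ has $y\circ x\notin\mathcal T$ for all of them is at most $2^{k^2}e^{-k^2}<1$. Fix a draw for which this does not happen. Assign a suitable $y$ to each $x$ with $x_{11}=1$, and extend by oddness. The extension costs one bit, and the stated length follows for large $k$. ∎

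## B Technical details for results in Section 3

### B.1 Proof of Theorem 4

By conditioning on the seed, we may assume that the learner is deterministic. Choose $\tau$ attaining $\bar{\mathcal E}=\bar{\mathcal E}_p(\alpha)$, and write
$$a=\sum_{t\le\tau}\bar\kappa_t(\alpha),\qquad b=\sum_{t>\tau}\kappa_t.$$
Once $a\ge b$, the value $F(a,b)=a$ is non-decreasing in $\tau$. We may therefore choose $\tau$ with $a\le b+o(1)$. By Lemma 5(a),
$$b\asymp J,\qquad \frac{(a+b)^2}{4b}=\bar{\mathcal E}+o(1).\tag{6}$$

Fix $z$ and a node $i$. Let $P$ be the law under $z$, and $Q$ the law after flipping $z_i$. Expectations are under $P$ unless marked otherwise. For a random variable $W$, write $\ell(W)=\log\{P(W)/Q(W)\}$, evaluated at the realized value. Put
$$Y_t=(S_{t-1},X^t),\qquad \Lambda_i=\ell(Y_\tau).$$
Steps 1–3 show that a positive fraction of the nodes have $\Lambda_i$ at most about $a$. Steps 4 and 5 show how likely the later data are to overturn this evidence.

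**Step 1: Revealing a random set of edges.** At each time $t\le\tau$, let $B_t$ contain each edge independently with probability $p$. Given $B_t$ and the past, generate the coordinates of $X^t$ independently. Under $P$, use the means
$$m_e=z_ju_l^tz_{j'}+\frac{\mathbb 1\{e\in B_t\}}{p}(\rho+z_jz_{j'}v_l^t)X_e^{t-1},\qquad e=(j,j',l).$$
Under $Q$, use the same means except on the edges $e=(i,j,l)$, where we use
$$m_e'=m_e-2z_iz_j\Big(u_l^t+\frac{\mathbb 1\{e\notin B_t\}}{1-p}\,v_l^tX_e^{t-1}\Big).$$
These means are bounded away from $\pm1$. Averaging over $B_t$ recovers (1) under both laws, and the extended law $P$ does not depend on $i$.

Let $O_t=(S_{t-1},B_t,X^{t-1}_{B_t})$. Under $P$, the law of $X^t$ given the past depends only on $O_t$. Hence
$$\cdots\to Y_{t-1}\to(Y_{t-1},B_t)\to O_t\to(O_t,X^t)\to Y_t\to\cdots\tag{7}$$
is a Markov chain under $P$. Since $\ell(Y_{t-1},B_t)=\ell(Y_{t-1})$, telescoping gives
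$$\Lambda_i=\ell(Y_0)+\sum_{t\le\tau}G_t+U,$$
where $G_t=\ell(O_t,X^t)-\ell(O_t)$ and
$$U=\sum_{t\le\tau}\{\ell(O_t)-\ell(Y_{t-1},B_t)\}+\sum_{t\le\tau}\{\ell(Y_t)-\ell(O_t,X^t)\}.$$
The two initial laws have Kullback–Leibler divergence $O(\kappa_1)$, so $\mathbb E|\ell(Y_0)|=o(1)$.

**Step 2: Evidence lost and gained.**

*Step 2.1.* Each summand of $U$ has the form $\ell(W')-\ell(W)$, where $W'$ follows $W$ in (7) and is a function of $W$. It therefore equals $\log\{Q(W\mid W')/P(W\mid W')\}$. By the Markov property,
$$\mathbb E\big[e^{\{\ell(W')-\ell(W)\}/2}\ \big|\ W'\text{ and all later terms of (7)}\big]=\sum_w\sqrt{P(w\mid W')Q(w\mid W')}\le e^{-D^2/2},$$
where $D$ is the total variation distance between the two conditional laws.

Let $D_t$ be this distance for $W=(Y_{t-1},B_t)$ and $W'=O_t$. Integrating out the terms of (7) from first to last gives $\mathbb E\exp\{(U+\sum_tD_t^2)/2\}\le1$. Thus
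$$\mathbb E\Big(U+\sum_{t\le\tau}D_t^2\Big)_+\le2.\tag{8}$$

*Step 2.2.* Fix $t$ and condition on $O_t$. For $e\ni i$, put
$$\xi_e=\frac{X_e^t-m_e}{\sqrt{1-m_e^2}},\qquad \epsilon_e^t=\frac{m_e'-m_e}{\sqrt{1-m_e^2}}.$$
Under $P$, the $\xi_e$ are independent and bounded, with mean zero and variance one. Given $O_t$, each $\epsilon_e^t$ is a function of $X_e^{t-1}$, and $\sum_{e\ni i}\max(\epsilon_e^t)^2\le C\kappa_t$. We have $G_t=-\log\zeta$, where
$$\zeta=\sum_xQ(X^{t-1}=x\mid O_t)\,\zeta_x,\qquad \zeta_x=\prod_{e\ni i}\{1+\epsilon_e^t(x_e)\xi_e\}.$$

For each $x$, $\log\zeta_x=\sum_e\epsilon_e^t(x_e)\xi_e+O(\kappa_t)$, and the sum is sub-Gaussian with variance proxy $C\kappa_t$. Hence $\mathbb E(\zeta_x-1)^4\le C\kappa_t^2$ and $\mathbb E\zeta_x^{-12}\le C$. By Jensen's inequality, both bounds hold for $\zeta$. We also have $\mathbb E\zeta=1$ and
$$-\log\zeta\le-(\zeta-1)+\tfrac12(\zeta-1)^2+|\zeta-1|^3\zeta^{-3},\qquad |\log\zeta|\le|\zeta-1|(1+\zeta^{-1}).$$
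Hölder's inequality now gives
$$\mathbb E\{G_t\mid O_t\}\le\tfrac12\mathbb E\{(\zeta-1)^2\mid O_t\}+C\kappa_t^{3/2},\qquad \mathbb E\{G_t^2\mid O_t\}\le C\kappa_t.$$

Products of distinct $\xi_e$ are orthonormal, and those of degree at least two contribute at most $C\kappa_t^2$. So
$$\begin{aligned}\mathbb E\{(\zeta-1)^2\mid O_t\}&\le\sum_{e\ni i}\big(\mathbb E_Q\{\epsilon_e^t\mid O_t\}\big)^2+C\kappa_t^2\\&\le\sum_{e\ni i}\big(\mathbb E_P\{\epsilon_e^t\mid O_t\}\big)^2+C\kappa_tD_t+C\kappa_t^2.\end{aligned}$$
The second line uses that $\epsilon_e^t$ is a function of $(Y_{t-1},B_t)$. Since $C\kappa_tD_t\le D_t^2+C^2\kappa_t^2$, the price of replacing $Q$ by $P$ is covered by (8).

The variables $G_t-\mathbb E\{G_t\mid O_t\}$ are martingale differences with total variance $O(J)$. Combining these bounds,
$$\mathbb E(\Lambda_i-I_i)_+\le C+C\sqrt J+C\sum_t\kappa_t^{3/2}=o(J),\tag{9}$$
where
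$$I_i=\frac12\sum_{t\le\tau}\sum_{e\ni i}\big(\mathbb E\{\epsilon_e^t\mid O_t\}\big)^2.$$

**Step 3: Using the memory bound.** Let $\nu_e^t=\mathbb E\{X_e^{t-1}\mid O_t\}\mathbb 1\{e\notin B_t\}$. Let $\bar\nu_l^t$ and $w_l^t$ be the averages of $\nu_e^t$ and $(\nu_e^t)^2$ over layer $l$.

The value of $\epsilon_e^t$ is the same whichever endpoint of $e$ is flipped. Also, $m_e^2=\rho^2/p^2+o(1)$ on $B_t$ and $m_e=o(1)$ elsewhere. Therefore
$$\frac1n\sum_iI_i\le\{2+o(1)\}\,n\sum_{t\le\tau}\sum_l\Big\{\frac{(u_l^t)^2}{1-\rho^2/p^2}+\frac{w_l^t(v_l^t)^2}{(1-p)^2}+\frac{2u_l^tv_l^t\bar\nu_l^t}{1-p}\Big\}.\tag{10}$$
The variable $\bar\nu_l^t$ is a conditional expectation of an average of $\binom n2$ independent bounded variables with means $o(1)$. Thus $\mathbb E|\bar\nu_l^t|=o(1)$, and the cross terms in (10) are $o(J)$ in $L^1$.

Let $\iota_t=-\log_2P(S_{t-1}\mid B_t,X^{t-1}_{B_t})$. There are at most $2^{\alpha N}$ states, so $P(\iota_t>\alpha N+x)\le2^{-x}$ for $x>0$.

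By Lemma 5(b), independence of the edges and Bayes' rule, every atom of the law of $X^{t-1}_{B_t^c}$ given $O_t$ is at most $2^{-|B_t^c|+\iota_t+o(N)}$. The entropy of this law is therefore at least $|B_t^c|-\iota_t-o(N)$. By subadditivity, it is at most $\sum_{e\notin B_t}\{1-\phi((\nu_e^t)^2)\}$. Convexity of $\phi$ gives
$$\frac1L\sum_l\phi(w_l^t)\le\frac{\iota_t}{N}+o(1)\le\alpha+\delta_t,$$
for some $\delta_t\ge0$ with $\mathbb E\delta_t=o(1)$. By Lemma 5(a), $\bar\kappa_t(\alpha+\delta_t)\le(1+\delta_t/\alpha)\bar\kappa_t(\alpha)$. Hence (10) yields
$$\mathbb E\Big(\frac1n\sum_iI_i-a\Big)_+=o(J).$$

Fix $\eta\in(0,1)$. With probability $1-o(1)$, the average of the nonnegative numbers $I_i$ is at most $a+\eta J$. In that case, at least a fraction $\eta J/(a+2\eta J)\ge c\eta$ of them are at most $a+2\eta J$. By (9), the expected fraction of nodes with $\Lambda_i>I_i+\eta J$ is $o(1)$. It follows that, with probability $1-o(1)$,
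$$|\{i:\Lambda_i\le a+3\eta J\}|\ge c\eta n.\tag{11}$$

**Step 4: The remaining snapshots.** We give the learner all of $(Y_\tau,X^{\tau+1},\dots,X^T)$, which determines its output. The log-likelihood ratio of these data is $\Lambda_i+\Gamma_i$, where $\Gamma_i$ sums the one-step log-likelihood ratios over $e\ni i$ and $t>\tau$.

Condition on a value of $Y_\tau$ satisfying (11). As in Abbe, Bandeira and Hall (2016), we obtain independence by passing to a small set. Let $\mathcal N$ consist of the first $\lceil n/\log n\rceil$ nodes counted in (11). For $i\in\mathcal N$, write $\Gamma_i=\Gamma_i^{\rm in}+\Gamma_i^{\rm out}$, according to whether the other endpoint lies in $\mathcal N$. The variables $\Gamma_i^{\rm out}$ are independent of each other and of all the $\Gamma_j^{\rm in}$.

For bounded $y$, let $P^y$ be the law of the edges entering $\Gamma_i^{\rm out}$ when $z_iz_j$ in (1) is replaced by $yz_iz_j$. Thus $P^1$ and $P^{-1}$ correspond to $P$ and $Q$. For one transition of one edge, the conditional Kullback–Leibler divergence between $P^y$ and $P^{y'}$ is
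$$\{1+o(1)\}\,\gamma\,(y-y')^2(g_e^t)^2/4.$$
Under $P^y$, each summand of $\Gamma_i^{\rm out}$ therefore has conditional mean $\{y+o(1)\}\gamma(g_e^t)^2$. Its conditional variance is $O((g_e^t)^2)$. Lemma 5(c) and Chebyshev's inequality give
$$\mathbb E_{P^y}|\Gamma_i^{\rm out}-yb|=o(J),\qquad \mathrm{KL}(P^y\|P^1)=(1-y)^2b/4+o(J).$$

Take $y=-(a+5\eta J)/b$, which is bounded by (6). The event $E_i=\{\Gamma_i^{\rm out}<-a-4\eta J\}$ then has $P^y$-probability $1-o(1)$. Data processing gives $\mathrm{KL}(P^y\|P^1)\ge P^y(E_i)\log\{1/P^1(E_i)\}-\log2$. By (6), for large $n$,
$$P^1(E_i)\ge\pi_n:=\exp(-\bar{\mathcal E}-C\eta J).$$

The same one-step bounds give $\mathbb E|\Gamma_i^{\rm in}|\le C(J/\log n+\sqrt J)=o(J)$. So, with probability $1-o(1)$, at least half of the nodes in $\mathcal N$ have $\Gamma_i^{\rm in}\le\eta J$.

Let $K=|\{i:\Lambda_i+\Gamma_i<0\}|$. We have shown that, on an event of probability $1-o(1)$, the conditional law of $K$ dominates a binomial law with at least $n/(2\log n)$ trials and success probability $\pi_n$.

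**Step 5: Conclusion.** Now let $z$ be uniform. If $\hat z$ and $z$ differ in $d$ places, then $2d(n-d)$ ordered pairs have $\hat z_i\hat z_j\ne z_iz_j$. Hence
$$\mathcal L(\hat z,z)\ge\frac1{2n^2}\sum_{i\ne j}\mathbb 1\{\hat z_i\hat z_j\ne z_iz_j\}.$$
The product $\hat z_i\hat z_j$ is a test between $P$ and $Q$. The two error probabilities of any test sum to at least $P(\Lambda_i+\Gamma_i<0)$. Averaging over $z$ gives
$$\mathbb E\mathcal L(\hat z,z)\ge\frac{n-1}{4n^2}\,\mathbb EK\ge\frac{c\,\pi_n}{\log n}.$$
Since $\log\log n=o(J)$ and $\eta$ is arbitrary, the risk bound follows.

Suppose that $\limsup\bar{\mathcal E}/\log n<1$. Then $J=O(\log n)$, and $n\pi_n/\log n\to\infty$ for small $\eta$. Thus $K\ge1$ with probability $1-o(1)$. On this event the true partition is not a posterior mode. The posterior mode maximizes the probability of exact recovery, so every learner succeeds with probability $o(1)$.

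If $\rho\to0$, then $\bar\kappa_t(\alpha)\le\{1+o(1)\}(1-p)^{-2}\kappa_t(\alpha)$. The function $F$ is non-decreasing and 1-Lipschitz in its first argument, so taking $p$ small gives the claims for $\mathcal E(\alpha)$. For unlimited memory, take $\tau=0$. Then $a=0$, $b=4J$, and (11) follows from $\mathbb E|\ell(Y_0)|=o(1)$. ∎

### B.2 Proof of Theorem 3

Fix $z$ and $\eta$. Call an event negligible if its probability is at most $e^{-xJ}$ for every fixed $x$ and all large $n$.

**Step 1: Memory.** We round all running sums to multiples of a sufficiently small power of $1/n$. Since $LT\le n^C$, each sum takes $O(\log n)$ bits and has total rounding error at most $n^{-2}$. These errors are absorbed in the bounds below.

Stage I uses $O(nhL+(h^2+n)\log n)=o(N)$ bits. In Stage II, the tiles use at most $(\alpha-3\eta)N$ bits and the flagged nodes at most $2\eta N$. Untiled edges, labels and scores use $O(knL+n\log n)=o(N)$ bits. The total is at most $\alpha N$ for large $n$.

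From now on we analyze the algorithm without its stopping rule. Step 4 shows that stopping is negligible.

**Step 2: The pilot.** In either pilot epoch, $\Xi_{ij}$ equals $z_iz_jV_{ij}$ plus a martingale with increments bounded by $2\gamma(|u_l^t|+|v_l^t|)$. Condition on the start of the epoch, and put $q=4\eta J/n$. By Lemma 5(c), Azuma's inequality and $J=o(n)$, the $\Xi_{ij}$ are independent, have means $\{z_iz_j+o(1)\}q$, and are sub-Gaussian about their means with variance proxy $CJ/n$.

A symmetric $h\times h$ matrix with independent centred entries of this type has operator norm at most $C\sqrt{J/n}\,(\sqrt h+x)$ with probability at least $1-4e^{-x^2}$ (Vershynin, 2018, Corollary 4.4.8). Take $x^2=J\sqrt n$. Since $Jh/n\to\infty$ and $h^2/n^{3/2}\to\infty$, outside a negligible event
$$\|\Xi-qz_Hz_H^\top\|=o(qh).$$
By the Davis–Kahan theorem, $\tilde z_H$ then agrees with $z_H$ or $-z_H$ in all but $o(h)$ places. Replacing $z$ by $-z$ if necessary, assume the former.

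In epoch 2, the labels of the nodes outside $H$ are conditionally independent. Each is wrong with probability at most $\exp(-c\eta^2Jh/n)=o(1)$. By Hoeffding's inequality and $J=o(n)$, outside a negligible event
$$|\{i:\tilde z_i\ne z_i\}|\le\eta n/3.\tag{12}$$

**Step 3: Moments of the scores.** We first show that, outside a negligible event, every node $i$ and every epoch satisfy
$$\Big|\sum_{t}\sum_{e\ni i}u_l^tv_l^tX_e^{t-1}\Big|+\Big|\sum_{t}\sum_{e\ni i}u_l^tv_l^t\widehat X_e^{t-1}\Big|\le\eta^2J,\tag{13}$$
where $t$ ranges over the epoch. By Lemma 5(b), the law of a tile is within $o(1)$ of uniform. The quantizers are odd, so both sums have mean $o(J)$. Split each sum by the group of the other endpoint, counting the leftover nodes as one group. This gives at most $n/k+1$ independent terms, each bounded by $CkJ/n$. Hoeffding's inequality bounds each failure probability by $4e^{-c_\eta n}$, which proves the claim.

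Let $\Omega$ be the event that (12) and (13) hold. Fix $i$, and write $Z^t=z_iR_i^t$. Given the past, the $X_e^t$ are independent with variances $1-\rho^2+o(1)$, and their coefficients in (5) are $o(1)$. Hence, uniformly in $\lambda\in[0,1]$,
$$\log\mathbb E\{e^{-\lambda(Z^t-Z^{t-1})}\mid\text{past}\}=-\lambda d_t+\lambda^2s_t+o(\kappa_t),\tag{14}$$
where
$$d_t=\gamma\sum_{e\ni i}\tilde z_jz_j\hat g_{i,e}^tg_e^t,\qquad s_t=\gamma\sum_{e\ni i}(\hat g_{i,e}^t)^2.$$
Here $d_t$ is the conditional mean of $Z^t-Z^{t-1}$.

By (12), dropping the factors $\tilde z_jz_j$ changes $d_t$ by $O(\eta\kappa_t)$. If $i$ is unflagged, Lemma 6 shows that both $\sum_j\widehat X^{t-1}_{ijl}X^{t-1}_{ijl}$ and $\sum_j(\widehat X^{t-1}_{ijl})^2$ equal $n(\sigma_l^t)^2+O(\eta n)$. By Lemma 5(a),
$$\gamma n\sum_l\{(u_l^t)^2+(\sigma_l^tv_l^t)^2\}=\kappa_t(\alpha)+O(\eta\kappa_t).$$
The cross terms are controlled by (13). Thus on $\Omega$, over each epoch of Stage II,
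$$\sum_td_t\ \text{ and }\ \sum_ts_t\quad\text{equal}\quad\begin{cases}\sum_t\kappa_t(\alpha)+O(\eta^2J),&i\text{ unflagged},\\ \sum_t\kappa_t+O(\eta^2J),&i\text{ flagged}.\end{cases}\tag{15}$$

**Step 4: Few nodes are flagged.** Suppose that $\tilde z_i=z_i$ and that $i$ is first flagged at $t_r$, with $r\ge3$. On $\Omega$, (15) and $a_2\le9\eta J$ give $\sum_{t_2<t\le t_r}d_t\ge a_r-C_0\eta J$, for a constant $C_0\ge9$ that does not depend on $C_1$. Take $C_1=C_0+2$. Then the martingale part of $Z^t$, stopped when $i$ is flagged, is at most $-\eta J$.

Fix a set $\mathcal N$ of $\lceil\eta n/3\rceil$ nodes and add their stopped martingales. Only edges touching $\mathcal N$ appear. Each innovation has a predictable coefficient of size at most $C(|u_l^t|+|v_l^t|)$, and the squares of these bounds sum to at most $CJ|\mathcal N|$. By Azuma's inequality, the sum is at most $-\eta J|\mathcal N|$ with probability at most $\exp(-c\eta^3Jn)$.

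A union bound over at most $2^n$ sets leaves a negligible probability. Together with (12), this shows that at most $2\eta n/3+k\le\eta n$ nodes are flagged, outside a negligible event.

**Step 5: The error of one node.** For $2\le r<M$, let $\mathcal U_r$ be the event that $t_r$ is the last checkpoint before $T$ at which $i$ passes the test of Stage III without having been flagged. If there is no such checkpoint, set $r=2$. On $\mathcal U_r$,
$$\tilde z_iR_i^{t_r}\ge a_r-C\eta J,$$
and $i$ is flagged in all epochs after $r+1$. Epochs $1$, $2$ and $r+1$ carry information $O(\eta J)$. The exponential martingale defined by (14), together with (15), gives for $\lambda_1,\lambda_2\in[0,1]$
$$\mathbb E\big\{e^{-\lambda_1Z^{t_r}-\lambda_2(Z^T-Z^{t_r})};\ \Omega\cap\mathcal U_r\big\}\le e^{-\lambda_1(1-\lambda_1)a_r-\lambda_2(1-\lambda_2)b_r+C\eta J}.\tag{16}$$

An error requires $Z^T\le0$. Let $\lambda$ attain $F(a_r,b_r)$.

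*Case 1: $\tilde z_i=z_i$.* Then $Z^{t_r}\ge a_r-C\eta J$. Take $(\lambda_1,\lambda_2)=(0,\lambda)$. On the error event, the exponent on the left of (16) is at least $\lambda a_r-C\eta J$.

*Case 2: $\tilde z_i=-z_i$.* Then $Z^{t_r}\le-a_r+C\eta J$. Take $(\lambda_1,\lambda_2)=(1,1-\lambda)$. The exponent is $-\lambda Z^{t_r}-(1-\lambda)Z^T$, which on the error event is again at least $\lambda a_r-C\eta J$.

In each case, Markov's inequality bounds the probability of an error on $\Omega\cap\mathcal U_r$ by
$$\exp\{-\lambda a_r-\lambda(1-\lambda)b_r+C\eta J\}\le\exp\{-\mathcal E(\alpha)+C\eta J\}.$$
Summing over $r$ and the two cases, and adding the negligible events, gives $\mathbb E_z\mathcal L\le\exp\{-\mathcal E(\alpha)+C\eta J\}$ for large $n$. Letting $\eta\to0$ slowly proves the risk bound. Exact recovery follows from $\mathbb P(\mathcal L>0)\le n\mathbb E\mathcal L$ and Lemma 5(a). ∎

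## C Technical details for results in Section 2

*Proof of Theorem 1.* The function $F$ is homogeneous and Lipschitz, and $T\to\infty$. So under stationarity,
$$\mathcal E(\alpha)=4J\min_{0\le x\le1}F\{\mu(1-x),x\}+o(J).$$
If $\mu\le1/2$, the choice $\lambda=1-\mu$ gives $F\ge\mu(1-\mu)$ for every $x$, with equality at $x=\mu/(1-\mu)$. If $\mu\ge1/2$, the choice $\lambda=1/2$ gives $F\ge1/4$, with equality at $x=1$. Hence $\mathcal E(\alpha)=\psi(\mu)J+o(J)$, and Theorems 3 and 4 apply. ∎

*Proof of Corollary 2.* For $\alpha\le1$, convexity of $\phi$ gives $\mu=\beta+(1-\beta)\phi^{-1}(\alpha)$. Solving $\mu\ge1/2$ in Theorem 1, and using the unlimited-memory bound of Theorem 4, proves every claim except positivity when $\rho_0>0$.

For that claim, the calculation above gives $\bar{\mathcal E}_p(\alpha)=\psi(\bar\mu)J+o(J)$, where
$$\bar\mu=(1-\rho_0^2)\Big\{\frac{\beta}{1-\rho_0^2/p^2}+\frac{(1-\beta)\phi^{-1}(\alpha)}{(1-p)^2}\Big\}.$$
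If $\beta<1/2$, take $p$ close to one and then $\alpha$ small, so that $\bar\mu<1/2$. Theorem 4 shows that the exponent $J$ is unattainable at this budget and at all smaller ones. ∎
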